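# Optimal Bounds for Non-adaptive Noisy Computing of General Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many queries are needed to compute a function with error probability $\delta$ when all queries are chosen in advance and each answer is flipped independently with probability $p$. We determine this number for every function of bits, up to universal constant factors and for all $p$ and $\delta$. The answer is an entropy of the family of sensitive sets of the function. The same formula holds for every function of a ranking under noisy pairwise comparisons, provided that a constant fraction of the unknown comparisons is relevant, and this proviso cannot be weakened. In particular, the maximum of $K$ items takes $\Theta(K^2)$ non-adaptive comparisons for constant $p$ and $\delta$, which settles a question of Zhu, Wang, Ghaddar, Jiao and Wang. For MAX, selection, sorting and all other problems that treat the items symmetrically, we also find the exact leading constant. Finally, the classical $\Omega(s\log s)$ lower bound for circuits with noisy gates holds with the sensitivity $s$ replaced by the decision tree depth.

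## 1. Introduction

Feige et al. (1994) studied the cost of evaluating a function when each query is answered incorrectly with probability $p$. Zhu et al. (2023a) returned to four of their problems, OR, MAX, SEARCH and SORT, with two aims:

- to find the joint dependence of the query complexity on the input size, the noise $p$ and the error probability $\delta$;
- to understand the cost of fixing all queries in advance.

Their non-adaptive bounds leave a gap for each of the four functions. For MAX, even the dependence on the number of items was left open. For a general function there was no rule that says how often each query must be repeated.

OR and MAX show what such a rule must explain. A non-adaptive algorithm has to read essentially all $K$ bits for OR, and to compare essentially all $\binom K2$ pairs for MAX. In both cases, $O(\log K)$ repetitions of each query suffice by a union bound. The logarithm is necessary for OR, and we show that it is unnecessary for MAX. The difference is that all $K$ bits can be decisive for OR at the same input, whereas each ranking has only one adjacent pair whose exchange alters the maximum.

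In general, let $S(x)$ be the set of bits, or adjacent pairs, whose flip changes $f$ at the input $x$. Let $R=\bigcup_x S(x)$ be the set of *relevant* queries, and put $n=|R|$ and $s=\max_x|S(x)|$. Call a positive vector $(u_e)_{e\in R}$ *feasible* if $\sum_{e\in S(x)}u_e\le1$ for every $x$. Define

$$
\Psi(f)=\min_{u\text{ feasible}}\ \sum_{e\in R}\log\frac1{u_e},
\qquad
\Phi=\Psi(f)+n\log\frac1\delta .
$$

Let $m$ be the number of available queries, let $T$ be the non-adaptive query complexity, and write $D_p=D_{\mathsf{KL}}(p\|1-p)$. Formal definitions are in Section 1.2.

**Theorem 1.1.** *Let $0<p<1/2$ and $0<\delta<0.49$. For every nonconstant function of bits,*

$$
T=\Theta\!\left(\frac{n}{1-H(p)}+\frac{\Psi(f)+n\log(1/\delta)}{D_p}\right). \tag{1}
$$

*For every nonconstant function on the rankings consistent with a given partial order,*

$$
\Omega\!\left(\frac{n}{1-H(p)}+\frac{\Phi}{D_p}\right)\le T\le O\!\left(\frac{m}{1-H(p)}+\frac{\Phi}{D_p}\right).
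$$

*The implied constants are universal. In particular, (1) holds for every comparison problem with $n=\Omega(m)$.*

The theorem follows from Theorems 2.1, 2.2 and 3.1. Table 1 applies it to the four basic problems.

| Problem | Lower bound in Zhu et al. (2023a) | Upper bound in Zhu et al. (2023a) | Tight order (Theorem 1.1) |
|---|---|---|---|
| OR | $K+\frac{pK\log K}{1-H(p)}+\frac{K\log K}{\log((1-p)/p)}$ | $\frac{K\log(K/\delta)}{1-H(p)}$ | $\frac{K}{1-H(p)}+\frac{K\log(K/\delta)}{D_p}$ |
| MAX | $\frac{K^2}{1-H(p)}+\frac{K^2\log(1/\delta)}{D_p}$ | $\frac{K^2\log(K/\delta)}{1-H(p)}$ | $\frac{K^2}{1-H(p)}+\frac{K^2\log(1/\delta)}{D_p}$ |
| SEARCH | $\frac{K}{1-H(p)}+\frac{K\log(1/\delta)}{D_p}$ | $\frac{K\log(1/\delta)}{1-H(p)}$ | $\frac{K}{1-H(p)}+\frac{K\log(1/\delta)}{D_p}$ |
| SORT | $K^2+\frac{K^2\log K}{D_p}$ | $\frac{K^2\log(K/\delta)}{1-H(p)}$ | $\frac{K^2}{1-H(p)}+\frac{K^2\log(K/\delta)}{D_p}$ |

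*Table 1. Non-adaptive query complexity, up to universal constants.*

When $p$ is fixed, $\delta\to0$ and $n=\Omega(m)$, our upper and lower bounds are within a factor $4+o(1)$. Section 4 removes this factor for all problems that treat the items symmetrically.

The main difficulty is the upper bound for rankings. Noisy comparisons usually contain cycles, so $f$ cannot be evaluated on them. With few repetitions, an estimated ranking is wrong in many places, and its errors are dependent. We show that the errors of the maximum likelihood ranking can be introduced one cluster at a time, at rates so low that $f$ is unlikely ever to change.

### 1.1 Related Work

**Non-adaptive queries and noisy circuits.** The classical general lower bound is $\Omega(s\log s)$ for constant $p$. It goes back to Dobrushin and Ortyukov (1977), and complete proofs were given by Reischuk and Schmeltz (1991) and Gács and Gál (1994). The argument extends to block sensitivity. It uses the constraint at a single input, and can give less than the trivial bound $\Omega(n)$. The program defining $\Psi$ combines the constraints at all inputs. We know of no earlier characterization for general functions. Goyal and Saks (2010) study algorithms with few rounds for OR and MAX.

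**Adaptive queries.** Sharp constants are known for sorting (Gu and Xu, 2023) and for OR and MAX (Zhu et al., 2023b). Gu, Li and Xu (2025, 2026) prove lower bounds for general Boolean functions in terms of influence and of degrees in the sensitivity graph. These bounds apply to a stronger model than ours. They never exceed order $s\log s$ and are not tight in general.

**Noisy ranking.** Braverman and Mossel (2008) show that, after one comparison of each pair, the maximum likelihood ranking displaces every item by $O(\log K)$. Geissmann et al. (2025) give fast algorithms with such guarantees, and Braverman, Mao and Weinberg (2016) study selection and partition in few rounds. We take from Braverman and Mossel the idea that the errors of maximum likelihood are local. Exact recovery of a function requires, in addition, control of the joint law of those errors.

**Sensitivity and entropy.** Gopalan et al. (2016, Lemma 15) show that a Boolean function of sensitivity $s$ is stable at every input under noise of rate $O(1/s)$. This gives the upper bound $O(n\log(2s))$ for constant $p$ and $\delta$. Our Lemma A.2 extends their random walk argument to weighted and dependent noise. Our Lemma C.1 is a weighted grid counterpart of the bounds of Kenyon and Kutin (2004) on small sensitive blocks. The duality in Lemma A.1 is an instance of the entropy splitting of Csiszár et al. (1990).

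### 1.2 Problem Definition and Preliminaries

One model covers both bits and comparisons. Let $\mathcal P$ be a known partial order on a finite set of items. The input is a member $x$ of the set $\mathcal L$ of linear extensions of $\mathcal P$, viewed as a map from positions to items. Let $E$ be the set of pairs incomparable in $\mathcal P$, and put $m=|E|$. A query names a pair in $E$ and returns its order in $x$, flipped independently with probability $p$.

The function $f$ is nonconstant, is defined on all of $\mathcal L$, and has an arbitrary range. If $e\in E$ occupies adjacent positions of $x$, let $x^e\in\mathcal L$ be obtained by exchanging its two items. Then $S(x)$ is the set of such $e$ with $f(x^e)\neq f(x)$.

For MAX and SORT, $\mathcal P$ has no relations. For SEARCH, it is a chain of $K$ items together with one free item. For a function of $K$ bits, it consists of $K$ levels of two incomparable items, with each level below the next. Then $\mathcal L=\{0,1\}^K$, and a query reads one bit.

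We often use the following standard fact. If $x,y\in\mathcal L$ disagree on $k$ pairs, they are joined in $\mathcal L$ by $k$ adjacent exchanges, one for each of those pairs. Hence $f(x)\ne f(y)$ implies that $x$ and $y$ disagree on a relevant pair.

A non-adaptive algorithm chooses counts $t=(t_e)_{e\in E}$, possibly at random. It queries each $e$ exactly $t_e$ times, and must output $f(x)$ with probability at least $1-\delta$ for every $x$. Let $T$ be the smallest possible worst-case value of $\sum_e t_e$. Let $\overline T\le T$ be the infimum of its expectation.

Throughout, $0<p<1/2$ and $0<\delta<0.49$. Logarithms are natural, except that the binary entropy $H$ is in bits. Put $B_p=-\log\big(2\sqrt{p(1-p)}\big)$. With $z=1-2p$,

$$
D_p=\sum_{j\ge1}\frac{2z^{2j}}{2j-1},\qquad B_p=\sum_{j\ge1}\frac{z^{2j}}{2j},\qquad 1-H(p)=\Theta(z^2).
$$

In particular $2z^2\le D_p\le 2z^2/(1-z^2)$, and

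$$
2B_p\le D_p\le4B_p,\qquad 1+\frac1{D_p}=\Theta\!\left(\frac1{1-H(p)}\right). \tag{2}
$$

## 2. Computing Functions of Bits

### 2.1 Lower Bound

We prove the lower bound in the general model, so that it also covers rankings.

**Theorem 2.1.** *For every $\mathcal P$, every $f$ and every $\theta\in(0,1-2\delta)$,*

$$
D_p\overline T\ge(1-2\delta-\theta)\left(\Phi-2n\log\frac1\theta\right)-n .
$$

*Moreover, $\overline T=\Omega\big(n/(1-H(p))+\Phi/D_p\big)$.*

The proof turns the expected query counts of any algorithm into a feasible vector, using a truncated second moment argument.

*Proof.* Fix an algorithm with error at most $\delta$. For $e\in R$, put $\bar t_e=\mathbb E t_e$ and

$$
M_e=\exp\!\left(\frac{D_p\bar t_e+1}{1-2\delta-\theta}\right).
$$

These numbers do not depend on the input.

Fix $x$. For $e\in S(x)$, let $\Lambda_e=d\mathbb P_{x^e}/d\mathbb P_x$, which depends only on the answers to $e$. We have $\mathbb E_{x^e}\log\Lambda_e=D_p\bar t_e$. The negative part of $\log\Lambda_e$ has $\mathbb P_{x^e}$-expectation

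$$
\mathbb E_x\big[\Lambda_e\log(1/\Lambda_e)\,\mathbf 1\{\Lambda_e<1\}\big]\le1 .
$$

Markov's inequality for the positive part therefore gives $\mathbb P_{x^e}(\Lambda_e>M_e)\le1-2\delta-\theta$.

Set $\Lambda'_e=\Lambda_e\mathbf 1\{\Lambda_e\le M_e\}$ and $\varphi_e=\Lambda'_e-\mathbb E_x[\Lambda'_e\mid t]$. Given $t$, the variables $\varphi_e$ are independent and centered under $\mathbb P_x$. Thus they are orthogonal, and $\mathbb E_x\varphi_e^2\le\mathbb E_x(\Lambda'_e)^2\le M_e$.

Let $F$ be the event that the output differs from $f(x)$. Then $\mathbb P_x(F)\le\delta$ and $\mathbb P_{x^e}(F)\ge1-\delta$. Since $\mathbb E_x[\Lambda'_e\mid t]\le1$,

$$
\mathbb E_x[\mathbf 1_F\varphi_e]\ge\mathbb P_{x^e}(F,\ \Lambda_e\le M_e)-\mathbb P_x(F)\ge\theta .
$$

Bessel's inequality gives

$$
\sum_{e\in S(x)}\frac{\theta^2}{M_e}\le\mathbb E_x\mathbf 1_F^2\le\delta .
$$

This holds for every $x$, so $u_e=\theta^2/(\delta M_e)$ is feasible. Hence $\Phi\le2n\log(1/\theta)+\sum_{e\in R}\log M_e$, which rearranges to the first claim.

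For the second claim, take $e\in R$ and an input $x$ with $e\in S(x)$. The total variation distance between $\mathbb P_x$ and $\mathbb P_{x^e}$ is at least $1-2\delta>0.02$. It is at most $\mathbb P(t_e\ge1)\le\bar t_e$, and at most $\sqrt{D_p\bar t_e/2}$ by Pinsker's inequality. So $\overline T=\Omega(n+n/D_p)$. The first claim with $\theta=0.01$ now gives $\Phi=O(D_p\overline T+n)=O(D_p\overline T)$, and (2) finishes the proof. ∎

### 2.2 Upper Bound

**Theorem 2.2.** *Every function of bits satisfies $T\le n+\Phi/B_p$.*

*Proof.* Let $u$ attain $\Psi(f)$. Read each relevant bit $e$ exactly $t_e=\lceil\log(1/(\delta u_e))/B_p\rceil$ times. Take majority votes, breaking ties by independent fair coins, and evaluate $f$ on the result.

Let $Q_0$ and $Q_1$ be the two possible laws of the answers to $e$. The vote is wrong with probability

$$
q_e=\tfrac12\sum_y\min\{Q_0(y),Q_1(y)\}\le\tfrac12\sum_y\sqrt{Q_0(y)Q_1(y)}=\tfrac12\exp(-B_pt_e).
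$$

Thus $q_e/(1-q_e)\le\delta u_e$. Apply Lemma A.2 with $\Gamma$ the set of wrong votes, $g(U)=f(x\oplus\mathbf 1_U)$ and $\lambda_e=\delta u_e$. The votes are independent and $u$ is feasible, so its hypotheses hold with $\kappa=\delta$. ∎

### 2.3 Consequences

Lemma A.1 gives a dual formula for $\Psi$, and shows that $s\log s\le\Psi\le n\log s$. The two ends are the earlier general bounds. The next result, proved in Appendix B, evaluates or bounds $\Psi$ for large classes.

**Corollary 2.3.** *Let $f$ be a Boolean function with $n$ relevant bits.*

1. *If $f$ is invariant under a transitive group of permutations of these bits, then $\Psi(f)=n\log s$.*
2. *If $f$ is a read-once formula of AND, OR and NOT gates, then $\Psi(f)\ge\frac12n\log n$.*
3. *If $f$ has deterministic decision tree depth $d\ge2$, then $\Psi(f)\ge\frac d{24}\log\frac d2$.*
4. *Fix $k$ and $\varepsilon\in(0,1/2)$. Suppose a circuit has gates of fan-in at most $k$, each of which flips its output independently with probability $\varepsilon$. If its output gate gives $f(x)$ with probability at least $2/3$ for every $x$, then it has $\Omega_{k,\varepsilon}(n+\Psi(f))$ gates. In particular, it has $\Omega_{k,\varepsilon}(d\log d)$ gates.*

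*Remark 2.4.* Fix $p$ and $\delta$. Every read-once formula has $T=\Theta(n\log n)$ and needs $\Omega(n\log n)$ noisy gates. For an AND of $\sqrt n$ ORs of $\sqrt n$ bits each, sensitivity and block sensitivity give only $\Omega(\sqrt n\log n)$. The bound $n\log s$ can also be loose. For the address function with $k$ address bits and $2^k$ data bits, the weights $1/(2k)$ and $1/2$ are feasible. So $T=\Theta(n)$, although $s=k+1$.

## 3. Computing Functions of a Ranking

### 3.1 Upper Bound

The algorithm evaluates $f$ at a maximum likelihood ranking. Only the query counts are tailored to $f$.

**Algorithm 1.** The parameter is $\theta\in(0,1/2]$.

1. Let $u$ attain $\Psi(f)$. Put $\varepsilon_e=\delta u_e$ for $e\in R$, and $\varepsilon_e=1$ for $e\in E\setminus R$.
2. Query each $e\in E$ exactly $t_e=\left\lceil\frac1{B_p}\left(\frac{19}\theta+\frac{\log(1/\varepsilon_e)}{1-\theta}\right)\right\rceil$ times.
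3. Find the ranking $\hat x\in\mathcal L$ that contradicts the fewest answers. Break ties by taking the lexicographically first comparison vector in $\{0,1\}^E$.
4. Output $f(\hat x)$.

**Theorem 3.1.** *For every $\mathcal P$ and $f$, Algorithm 1 errs with probability at most $\delta$ on every input. Hence*

$$
T\le m+\frac1{B_p}\left(\frac{19m}{\theta}+\frac{\Phi}{1-\theta}\right).
$$

The proof is in Appendix C. Taking $\theta=1/2$ and using (2) completes the proof of Theorem 1.1.

*Remark 3.2.* The proof uses only independence and the Chernoff bound (3). The guarantee therefore persists if the pairs have different, unknown noise levels, all at most $p$.

*Remark 3.3.* Split the items into two samples of size $K/2$, and fix $p$ and $\delta$. The rank sum of the first sample has $n=K^2/4$ and $s=K-1$. By Lemma A.1 it takes $\Theta(K^2\log K)$ comparisons. The number of items of the first sample in the upper half has the same relevant pairs, but $s=1$. It takes $\Theta(K^2)$ comparisons.

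### 3.2 Necessity of the Density Condition

Algorithm 1 also queries irrelevant pairs, because they help to check the relevant ones through transitivity. The next result shows that (1) can fail as soon as $m/n$ is unbounded. Its proof is in Appendix D.

**Theorem 3.4.** *Let $\mathcal P$ have no relations, and split the items into sets $V_1,V_2$ of sizes $1\le a\le b$. Let $f$ indicate that all of $V_1$ lies below all of $V_2$. Then $n=ab$ and $\Psi(f)=0$. For fixed $p$ and $\delta=1/4$, however, $\overline T=\Omega(n\log(2m/n))$.*

## 4. Matching Constants for MAX, Selection and SORT

Fix $p$, and suppose that $\delta\to0$ and $m=O(n)$. Letting $\theta\to0$ slowly in Theorems 2.1 and 3.1 gives

$$
(1-o(1))\frac{\Phi}{D_p}\le T\le(1+o(1))\frac{\Phi}{B_p}.
$$

By (2), the two sides differ by a factor of at most $4+o(1)$. For the standard ranking problems, the upper bound is exact.

Call a function on all rankings of $K$ items *neutral* if $f(x)=f(y)$ implies $f(\tau x)=f(\tau y)$ for every relabeling $\tau$ of the items.

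**Theorem 4.1.** *Fix $p$. Along any sequence of nonconstant neutral functions and error probabilities with $s/\delta\to\infty$,*

$$
T=(1+o(1))\binom K2\frac{\log(s/\delta)}{B_p}.
$$

The proof is in Appendix E. We have $s=1$ for MAX and for the set of the top $k<K$ items. We have $s=2$ for the item of any given rank other than the first or last, and $s=K-1$ for SORT.

*Remark 4.2.* The constant $1/D_p$ in the general lower bound is also best possible. Consider OR with $\delta\to0$ and $\log(1/\delta)=o(\log K)$. For a small $\gamma>0$, read each bit $t=\lceil(1+\gamma)\log K/D_{\mathsf{KL}}(1-p-\gamma\|p)\rceil$ times. Output 1 if some bit returns at least $(1-p-\gamma)t$ ones. By Chernoff bounds, the two kinds of error have probability at most $K^{-\gamma}$ and $\exp(-2\gamma^2t)$, and both are eventually below $\delta$. Since $\Phi=K\log(K/\delta)$, this gives $T=(1+o(1))\Phi/D_p$.

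## 5. Conclusions and Future Work

One convex program determines the non-adaptive noisy query complexity of every function of bits, and of every comparison problem in which a constant fraction of the pairs is relevant. Its solution prescribes how often to repeat each query.

Two questions remain open. The first is to characterize comparison problems with $n=o(m)$, where an algorithm must also choose which irrelevant pairs to query. The second is to find the leading constant for a general function.

## Appendix A. Useful Lemmas

**Lemma A.1 (Duality).** *For a distribution $\mu$ on inputs, let $I_e(\mu)=\mathbb P_{x\sim\mu}(e\in S(x))$. The minimum defining $\Psi$ is attained, and*

$$
\Psi(f)=\max_\mu\sum_{e\in R}\log\big(nI_e(\mu)\big).
$$

*Also $s\log s\le\Psi(f)\le n\log s$. The upper bound is an equality if some group acts transitively on $R$ and preserves the family $\{S(x)\}$.*

*Proof.* For feasible $u$ and any $\mu$, we have $\sum_eu_eI_e(\mu)\le1$. The AM–GM inequality gives $\sum_e\log(nI_e(\mu))\le\sum_e\log(1/u_e)$.

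Let $\mu$ maximize the left side. All $I_e(\mu)$ are then positive. Differentiating in the direction of the point mass at $x$ gives $\sum_{e\in S(x)}1/I_e(\mu)\le n$. So $u_e=1/(nI_e(\mu))$ is feasible and gives equality.

Every feasible vector has $u_e\le1$ for all $e$. Applying AM–GM to a largest set $S(x)$ thus gives $\Psi\ge s\log s$. The vector $u\equiv1/s$ gives $\Psi\le n\log s$. In the transitive case, averaging a largest set over the group gives a distribution with $I_e=s/n$ for all $e$. ∎

**Lemma A.2 (Stability).** *Let $\mathcal F$ be a family of subsets of a finite set $A$, closed under taking subsets. Let $g$ be a function on $\mathcal F$, let $\Gamma$ be a random member of $\mathcal F$, and let $\lambda_a\ge0$ for $a\in A$. Write $U+a=U\cup\{a\}$. Suppose that for every $U\in\mathcal F$:*

1. *$\mathbb P(\Gamma=U+a)\le\lambda_a\,\mathbb P(\Gamma=U)$ for all $a\notin U$;*
2. *the sum of $\lambda_a$ over those $a$ with $U+a\in\mathcal F$ and $g(U+a)\ne g(U)$ is at most $\kappa$.*

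*Then $\mathbb P(g(\Gamma)\ne g(\emptyset))\le\kappa$.*

*Proof.* Give each element of $A$ an independent uniform arrival time in $[0,1]$. Let $\Gamma_\tau$ consist of the elements of $\Gamma$ that have arrived by time $\tau$. This process goes from $\emptyset$ to $\Gamma$ one element at a time. The probability that it makes the step from $U$ to $U+a$ is

$$
\int_0^1\sum_{W\supseteq U,\ a\notin W}\mathbb P(\Gamma=W+a)\,\tau^{|U|}(1-\tau)^{|W\setminus U|}\,d\tau
\le\lambda_a\int_0^1\mathbb P(\Gamma_\tau=U)\,d\tau ,
$$

by the first hypothesis. Sum over the steps that change $g$. By the second hypothesis, the expected number of changes is at most $\kappa$. ∎

**Lemma A.3 (Harris, 1960).** *For finitely many independent real random variables, two decreasing events $A,B$ satisfy $\mathbb P(A\cap B)\ge\mathbb P(A)\mathbb P(B)$. If one event is increasing and the other is decreasing, the inequality is reversed.*

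## Appendix B. Proof for Corollary 2.3

Part 1 follows from Lemma A.1. For parts 2 and 3, let $u$ be feasible.

*Part 2.* For a subformula $g$, let $a(g)$ be the largest $u$-weight of its sensitive set at a 1-input. Let $b(g)$ be the same quantity at a 0-input. For the variable $e$, we have $a=b=u_e$. Negation exchanges $a$ and $b$. For $g=g_1\wedge g_2$ on disjoint variables,

$$
a(g)=a(g_1)+a(g_2),\qquad b(g)=\max\{b(g_1),b(g_2)\}.
$$

Hence $a(g)b(g)\ge a(g_1)b(g_1)+a(g_2)b(g_2)$, and the same holds for OR. By induction, $\sum_eu_e^2\le a(f)b(f)\le1$. AM–GM gives $\sum_e\log(1/u_e)\ge\frac12n\log n$.

*Part 3.* For every Boolean function, the decision tree depth is at most the cube of the block sensitivity (Beals et al., 2001). The block sensitivity is at most the fourth power of the sensitivity (Huang, 2019).

Put $\tau=(d/2)^{-1/12}$ and $Q=\{e:u_e<\tau\}$. After any assignment to $Q$, feasibility shows that the remaining function has sensitivity at most $1/\tau$. Its depth is therefore at most $d/2$. Reading $Q$ first shows that $d\le|Q|+d/2$. Since all $u_e\le1$,

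$$
\sum_e\log\frac1{u_e}\ge|Q|\log\frac1\tau\ge\frac d{24}\log\frac d2 .
$$

*Part 4.* We move the noise from gates to wires, as in Dobrushin and Ortyukov (1977). Let $N_p$ be the operator that averages a function of at most $k$ bits over independent flips of probability $p$. It is invertible and tends to the identity as $p\to0$. There are finitely many gate types $g$, so for some $p=p(k,\varepsilon)>0$ all the functions

$$
h_g=N_p^{-1}\big(\varepsilon+(1-2\varepsilon)g\big)
$$

take values in $[0,1]$.

A noisy gate can then be simulated exactly: flip each incoming wire with probability $p$, and output 1 with the probability given by $h_g$ at the received values. Each wire leaving an input becomes one noisy query. A circuit with $G$ gates thus gives a non-adaptive algorithm with at most $kG$ queries, and Theorem 2.1 applies. ∎

## Appendix C. Proof for Theorem 3.1

Feasibility of $u$ controls only single exchanges. We first extend this control to rearrangements of an interval. We then describe the errors of $\hat x$ by such rearrangements and apply Lemma A.2.

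### C.1 From Single Exchanges to Local Moves

Consider a function $g$ on the grid $\{0,\dots,k\}^N$. Give the weight $w_{j,i}\in(0,1]$ to every grid edge along which coordinate $j$ passes between $i-1$ and $i$. Call $(g,w)$ *admissible* if, at every point, the incident edges across which $g$ changes have total weight at most 1. Write $\mathbf 1_j$ for the $j$th unit vector.

**Lemma C.1.** *If $(g,w)$ is admissible, then*

$$
\sum_{j:\ g(k\mathbf 1_j)\ne g(0)}\ \prod_{i=1}^kw_{j,i}\le441^k .
$$

*Proof.* We first show that, for even $k$, the pair

$$
g'(z)=g(2z),\qquad w'_{j,i}=w_{j,2i-1}w_{j,2i}/21
$$

is admissible on $\{0,\dots,k/2\}^N$.

Fix a point $z$ with even coordinates, and consider the double steps from $z$ to $z\pm2\mathbf 1_j$ that change $g$. If the first and second edges of a double step have weights $a$ and $b$, assign it the value $ab$. We must show that the total value is at most 21. The double steps whose first edge changes $g$ have total value at most 1, by admissibility.

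Among the others, consider those in the positive direction. They are indexed by

$$
A=\{j:\ g(z)=g(z+\mathbf 1_j)\ne g(z+2\mathbf 1_j)\},
$$

and have edge weights $a_j,b_j$. Form $W\subseteq A$ by including each $j$ independently with odds $a_j/4$, hence with probability at least $a_j/5$.

Fix $j\in A$ and $v\in\{z+\mathbf 1_j,\ z+2\mathbf 1_j\}$. Apply Lemma A.2 to the function $U\mapsto g(v+\mathbf 1_U)$ and the random set $W\setminus\{j\}$, with $\lambda_i=a_i/4$. It shows that adding $\mathbf 1_{W\setminus\{j\}}$ changes $g(v)$ with probability at most $1/4$. So with probability at least $1/2$, neither of the two values changes. This event is independent of $\{j\in W\}$.

When both events occur, $g$ changes across the edge of weight $b_j$ from $z+\mathbf 1_W$ to $z+\mathbf 1_W+\mathbf 1_j$. Taking expectations in the admissibility condition at $z+\mathbf 1_W$ gives $\sum_{j\in A}a_jb_j/10\le1$. The negative direction is the same. The total value is thus at most $1+10+10$.

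If $k$ is a power of two, repeated halving ends at $\{0,1\}^N$ with weights $21^{-(k-1)}\prod_iw_{j,i}$. Admissibility at the origin bounds the sum in the lemma by $21^{k-1}$.

For general $k$, extend each path to length $k'<2k$, a power of two. Give the new edges weight 1, and evaluate $g$ after truncating each coordinate at $k$. This preserves admissibility and gives the bound $21^{k'-1}\le441^k$. ∎

An *interval* $J$ is a set of $\ell+1$ consecutive positions, where $\ell\ge1$. It contains $\ell$ *gaps* between neighboring positions. A *move at $y\in\mathcal L$* is a pair $(J,\sigma)$, where $\sigma$ permutes the positions of $J$ and $y\sigma\in\mathcal L$. The identity permutation is allowed.

Let $\operatorname{inv}(\sigma)\subseteq E$ be the set of pairs on which $y$ and $y\sigma$ disagree, and write $k=|\operatorname{inv}(\sigma)|$. For any weights $w$ on $E$, put $w(\sigma)=\prod_{e\in\operatorname{inv}(\sigma)}w_e$. Extend $u$ by setting $u_e=1$ on $E\setminus R$.

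We use two elementary facts. Moves on disjoint intervals can be applied together, and the result lies in $\mathcal L$ because only pairs in $E$ are reversed. Also, at most $\binom{k+\ell}{\ell}\le2^{k+\ell}$ permutations of $\ell+1$ positions have $k$ inversions, as one sees by counting inversion tables.

**Lemma C.2.** *Let $c=10^{-3}$. For every $y\in\mathcal L$,*

$$
\sum_{\substack{(J,\sigma)\text{ a move at }y\\ f(y\sigma)\ne f(y)}}c^{\ell+k}\,u(\sigma)\le1 .
$$

*Proof.* Group the moves by $\ell$, by $k$, by the left endpoint of $J$ modulo $\ell+1$, and by $\sigma$ viewed as a permutation of $\{1,\dots,\ell+1\}$. The $N$ moves in one group act on disjoint intervals.

Write each of them as a sequence of $k$ adjacent exchanges. Performing the first $z_j$ exchanges of the $j$th move, for each $j$, defines a map from $\{0,\dots,k\}^N$ to $\mathcal L$. Let $g$ be the composition of this map with $f$. Give each grid edge the weight $u_e$ of the pair that it exchanges. Distinct edges at a point exchange distinct pairs, so feasibility of $u$ implies admissibility.

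By Lemma C.1, the sum of $u(\sigma)$ over the group is at most $441^k$. The whole sum is therefore at most

$$
\sum_{\ell\ge1}(\ell+1)(2c)^\ell\ \sum_{k\ge1}(882c)^k<0.005\cdot8<1 . \qquad ∎
$$

### C.2 The Errors of the Maximum Likelihood Ranking

Fix the true ranking $x$. In this subsection, all moves are moves at $x$. A pair is *inside* $J$ if $x$ places both of its items in $J$.

Put $\eta=\exp(-19/\theta)$ and $\beta_e=\exp(-B_pt_e)$. The choice of $t_e$ gives

$$
\beta_e\le\eta\,\varepsilon_e^{1/(1-\theta)}\le\eta .
$$

Let $Z_e$ be the number of wrong answers to $e$ minus the number of right answers. These variables are independent. Put $Z(\sigma)=\sum_{e\in\operatorname{inv}(\sigma)}Z_e$. The ranking $x\sigma$ contradicts $Z(\sigma)$ fewer answers than $x$ does, so $\hat x$ maximizes $Z$. Markov's inequality for $((1-p)/p)^{Z(\sigma)/2}$ gives

$$
\mathbb P(Z(\sigma)\ge0)\le\beta(\sigma). \tag{3}
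$$

Call $(J,\sigma)$ *irreducible* if $\sigma$ preserves no nonempty proper initial segment of $J$. Any sequence of adjacent exchanges that produces such a move uses every gap of $J$, so $k\ge\ell$. Cutting at all preserved initial segments writes each member of $\mathcal L$ as a collection of irreducible moves on disjoint intervals.

Call an interval *bad* if it carries an irreducible move with $Z(\sigma)\ge0$. This is an increasing event in the variables $Z_e$ inside the interval. By (3), an interval with $\ell$ gaps is bad with probability at most

$$
\sum_{k\ge\ell}2^{k+\ell}\eta^k\le(8\eta)^\ell . \tag{4}
$$

A *cluster* is a maximal interval each of whose gaps lies in some bad interval. Clusters are disjoint, and every bad interval is contained in one of them.

For any interval $J$, let $\sigma_J$ maximize $Z$ among the moves on $J$, with the tie rule of Algorithm 1. It depends only on the variables inside $J$, and $Z(\sigma_J)\ge0$. Define

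$$
\Gamma=\{(J,\sigma_J):\ J\text{ is a cluster}\}.
$$

Let $\mathcal F$ be the family of sets of moves on pairwise disjoint intervals. For $U\in\mathcal F$, write $xU$ for the result of applying all moves in $U$.

**Lemma C.3.** *We have $\hat x=x\Gamma$. Moreover, for $U\in\mathcal F$ and a move $a=(J,\sigma)\notin U$,*

$$
\mathbb P(\Gamma=U+a)\le\lambda_a\,\mathbb P(\Gamma=U),
\qquad
\lambda_a=2^\ell\min\big\{\beta(\sigma),\ (72\eta)^{\ell/2}\big\}.
$$

*Proof.* Each irreducible component of a maximizer has $Z\ge0$, since otherwise deleting it would increase $Z$. So each component lies in a cluster. The set of maximizers is therefore the product of the sets of maximizers on the individual clusters. Different clusters affect disjoint coordinates of the comparison vector. Hence the lexicographically first member of the product consists of the first members of the factors, and $\hat x=x\Gamma$.

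For the inequality, assume that $U+a\in\mathcal F$, since otherwise the left side is zero. Define the following events.

- For a move $b=(I,\rho)$, let $C_b$ be the event that $\sigma_I=\rho$ and that every gap of $I$ lies in a bad interval contained in $I$. Put $C_U=\bigcap_{b\in U}C_b$.
- Let $F$ be the event that every bad interval is contained in one of the intervals of $U+a$.
- Let $G$ be the event that no interval contained in $J$ is bad.

Then

$$
\{\Gamma=U+a\}=C_U\cap C_a\cap F,\qquad\{\Gamma=U\}=C_U\cap G\cap F .
$$

Let $C'_a\supseteq C_a$ be the event that $Z(\sigma)\ge0$ and that every gap of $J$ lies in a bad interval contained in $J$.

Condition on all $Z_e$ with $e$ not inside $J$. This determines $C_U$, and does not affect $C'_a$ or $G$. In the remaining variables, $C'_a$ is increasing, while $F$ and $G$ are decreasing. Lemma A.3 gives

$$
\mathbb P(C'_a\cap F\mid\cdot)\le\mathbb P(C'_a)\,\mathbb P(F\mid\cdot),
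\qquad
\mathbb P(G\cap F\mid\cdot)\ge\mathbb P(G)\,\mathbb P(F\mid\cdot).
$$

Averaging over the conditioning yields

$$
\mathbb P(\Gamma=U+a)\le\frac{\mathbb P(C'_a)}{\mathbb P(G)}\,\mathbb P(\Gamma=U).
$$

It remains to bound the two probabilities in the ratio. There are $\ell$ possible left endpoints for an interval contained in $J$. By (4), each is the left endpoint of a bad one with probability at most $\sum_{j\ge1}(8\eta)^j\le1/2$. Lemma A.3 gives $\mathbb P(G)\ge2^{-\ell}$.

By (3), $\mathbb P(C'_a)\le\beta(\sigma)$. For the other bound, suppose that $C'_a$ holds. Take a minimal family of bad subintervals that covers the gaps of $J$, and order it by left endpoint. By minimality, no two odd-numbered members share a gap, and no two even-numbered members do. One of these two subfamilies covers at least $\ell/2$ gaps.

There are at most $3^\ell$ families of subintervals without shared gaps, since each gap is unused, starts an interval, or continues one. Intervals without a shared gap have no pair in common, so they are bad independently. By (4),

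$$
\mathbb P(C'_a)\le3^\ell(8\eta)^{\ell/2}=(72\eta)^{\ell/2}. \qquad ∎
$$

### C.3 Completing the Proof

We apply Lemma A.2 to $\Gamma$ and $g(U)=f(xU)$. Lemma C.3 gives its first hypothesis.

For the second, bound the minimum in $\lambda_a$ by a geometric mean with exponents $1-\theta$ and $\theta$. Since $\theta\le1/2$, we have $72^{\theta/2}<3$ and $\eta^{1-\theta}\le\eta^\theta=\exp(-19)$. Therefore

$$
\lambda_a\le2^\ell(72\eta)^{\theta\ell/2}\,\beta(\sigma)^{1-\theta}
\le\big(6\exp(-9.5)\big)^\ell\exp(-19k)\,\varepsilon(\sigma)
\le c^{\ell+k}\,\varepsilon(\sigma).
$$

Suppose that $U+a\in\mathcal F$ and $g(U+a)\ne g(U)$. The rankings $x$ and $xU$ agree on the positions of $J$. So $a$ is also a move at $xU$, with the same set of reversed pairs. Since it changes $f$, one of these pairs is relevant, and hence $\varepsilon(\sigma)\le\delta\,u(\sigma)$.

By Lemma C.2 at $y=xU$, the sum of $\lambda_a$ over all such $a$ is at most $\delta$. Lemma A.2 now gives $\mathbb P(f(\hat x)\ne f(x))\le\delta$. The bound on $T$ follows from $\sum_{e\in E}\log(1/\varepsilon_e)=\Phi$. ∎

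## Appendix D. Proof for Theorem 3.4

Only an exchange of positions $a$ and $a+1$ can change $f$, so $s=1$ and $\Psi=0$. The relevant pairs are those joining $V_1$ to $V_2$. Thus $n=ab$ and $m/n=\Theta(b/a)$.

Put $r=\lfloor(b/a)^{1/4}\rfloor$. If $r<36$, the claim follows from $\overline T=\Omega(n)$. So let $r\ge36$, and consider an algorithm with error at most $1/4$ that makes $T'$ queries in expectation. We may assume that $T'\le abr$, since otherwise there is nothing to prove.

Choose an item $v\in V_1$ and an $r$-element set $Q\subseteq V_2$ uniformly at random. The expected number of queries within $Q$ is at most $T'r^2/b^2\le1/r$. The expected number between $v$ and $Q$ is at most $T'r/(ab)$. By Markov's inequality, we can fix $v$ and $Q$ so that these expectations are at most $3/r$ and $3T'r/(ab)$.

For $z\in\{0,1\}^Q$, consider the ranking

$$
V_1\setminus\{v\}\ <\ \{j\in Q:z_j=1\}\ <\ v\ <\ \{j\in Q:z_j=0\}\ <\ V_2\setminus Q,
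$$

with each group ordered by label. On this ranking, $f=1-\mathsf{OR}(z)$. A comparison of $v$ with $j\in Q$ is a noisy reading of $z_j$. Every other comparison that is not within $Q$ can be simulated without knowing $z$.

Answer comparisons within $Q$ arbitrarily. This adds at most $3/r\le1/12$ to the error. We obtain a non-adaptive algorithm for the OR of $r$ bits with error at most $1/3$. Since $\Psi(\mathsf{OR})=r\log r$, Theorem 2.1 gives $3T'r/(ab)=\Omega(r\log r)$. Hence $T'=\Omega(ab\log r)$, as required. ∎

## Appendix E. Proof for Theorem 4.1

By neutrality, whether $f(x\sigma)=f(x)$ depends only on the permutation $\sigma$ of positions. The permutations for which it holds form a group $G_f$, and $s$ is the number of adjacent transpositions outside $G_f$. All $m=\binom K2$ pairs are relevant, and Lemma A.1 gives $\Psi=m\log s$.

Put $L=\log(s/\delta)$, so that $\Phi=mL$. Theorem 3.1 with $\theta=L^{-1/2}$ gives the upper bound.

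For the lower bound, suppose that $T\le(1-2\gamma)mL/B_p$ along a subsequence, for a fixed $\gamma\in(0,1/2)$. Take a uniformly random ranking $X$, and fix the randomness of the algorithm so that its average error is at most $\delta$. Call a pair *weak* if $t_e\le(1-\gamma)L/B_p$. The fraction $\alpha$ of weak pairs is at least $\gamma$.

Let $q(t)$ be the least error probability for guessing a uniform bit from $t$ noisy readings. It is nonincreasing, and $q(t)=\exp(-(B_p+o(1))t)$ by Chernoff (1952). For large $L$, every weak pair therefore satisfies

$$
q(t_e)\ge q_0:=(\delta/s)^{1-\gamma/2}.
$$

Choose $r=\lceil s/2\rceil$ disjoint adjacent transpositions outside $G_f$. They generate a group $W\cong\mathbb F_2^r$. Write $X=X_0w$, where $X_0$ is a uniform ranking and $w\in W$ is uniform and independent, and reveal $X_0$. The coordinates of $w$ are then independent uniform bits, and each is observed only through its own pair. Let $N$ be the number of these $r$ pairs that are weak.

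Given $X_0$, the value $f(X)$ determines $w$ modulo the subspace $W\cap G_f$. This subspace contains no unit vector. So a uniformly random linear form that vanishes on it involves each coordinate with probability $1/2$, and some such form involves at least $N/2$ weak coordinates.

A correct output determines the value of this form. The best guess of that value errs with probability $\frac12\big(1-\prod_e(1-2q(t_e))\big)$, where the product runs over the coordinates involved. Hence

$$
\delta\ge\tfrac12\,\mathbb E\big[1-\exp(-q_0N)\big]. \tag{5}
$$

We have $\mathbb EN=\alpha r$ and $0\le N\le r$. By concavity, (5) gives

$$
\delta\ge\frac\gamma2\big(1-\exp(-q_0r)\big)\ge\frac\gamma4\min\{1,q_0r\}.
$$

Since $q_0r/\delta\ge\frac12(s/\delta)^{\gamma/2}\to\infty$, this forces $\delta\ge\gamma/4$ eventually. It follows that $r\to\infty$ and $q_0r\to\infty$.

Any two of the $r$ pairs are both weak with probability at most $\alpha^2m/\binom{K-2}2=\alpha^2(1+O(1/K))$. As $r\le K$, we get $\operatorname{Var}N=O(r)$. By Chebyshev's inequality, $N\ge\gamma r/2$ with probability $1-o(1)$. Now (5) gives $\delta\ge\frac12-o(1)$, which contradicts $\delta<0.49$. ∎
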